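\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Note on the Necessity of the Curvature Weights\\ in the Squint Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Squint variant of \citet{luo2026} bounds quantile regret by a variance that is averaged over the experts, with weights given by the curvature of a potential.
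We prove that these weights are forced on every learner, whether or not it uses a potential.
Against an explicit adversary, other weights raise the optimal leading constant by at least the average of $\sqrt{1+\chi^2}$, where $\chi^2$ is a smoothed divergence between the two weightings.
As an application, we determine the cost of tilting the played distribution $p$ over $N$ experts.
Weights proportional to $p_i\max\{1,\ln(Np_i)\}^a$ cost a factor $\Theta((\ln N)^{|2a-1|/4})$, and among all nondecreasing tilts only those of order $\sqrt{\ln(Np_i)}$ cost a constant.
\end{abstract}

\section{Expert Problem and Variance Weights}

There are $N$ experts and $T$ rounds, and the learner may know both numbers.
In round $t$ it announces two distributions $p_t,q_t\in\Delta_N$, which are arbitrary functions of the past losses.
A loss vector $\ell_t\in[0,1]^N$ is then revealed.
The distribution $p_t$ is played, while $q_t$ serves only to measure variance:
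\[
r_{t,i}=\inner{p_t,\ell_t}-\ell_{t,i},\qquad
R_t=\sum_{s\le t}r_s,\qquad
v_t=\sum_{i=1}^N q_{t,i}r_{t,i}^2,\qquad
V_t=\sum_{s\le t}v_s .
\]
For $\epsilon\in\{1/N,2/N,\dots,1\}$, the quantile regret $\Reg_\epsilon$ is the $\epsilon N$-th largest coordinate of $R_T$.
For $G,\lambda,B\ge0$, we say that the learner has a \emph{$(G,\lambda,B)$-bound} if, for every loss sequence and every $\epsilon$,
\begin{equation}\label{eq:bound}
\Reg_\epsilon\le G\sqrt{2V_T}\left(\sqrt{\ln(1/\epsilon)}+\lambda\right)+B .
\end{equation}

\paragraph{Known Guarantees}
The classical choice is $q_t=p_t$ \citep{cms2007}.
\citet{freund2016} asked for a second-order quantile bound with this choice, and \citet{marinov2021} gave a negative answer.
Two recent papers obtain such bounds by changing $q_t$.
Let
\[
\Phi(R,V)=\int_0^{1/2}\frac{e^{\eta R-\eta^2V}-1}{\eta}\,d\eta
\]
be the Squint potential of \citet{koolen2015}, and write $\Phi_R$ and $\Phi_{RR}$ for its derivatives in $R$.
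\citet{luo2026} takes
\begin{equation}
p_{t,i}\propto\Phi_R(R_{t-1,i},V_{t-1}),\qquad q_{t,i}\propto\Phi_{RR}(R_{t,i},V_t),
\tag{Squint variant}
\end{equation}
and obtains \eqref{eq:bound} with $G=\sqrt2$, $\lambda=O(\sqrt{\ln\ln T})$ and $B=O(\ln N+\ln\ln T)$.
This $q_t$ depends on $\ell_t$.
However, one round multiplies $\Phi_{RR}$ by a number in $[e^{-3/4},e^{1/2}]$, so $q_{t,i}\le e^{5/4}q_{t-1,i}$.
Announcing $q_{t-1}$ therefore fits our protocol, at the cost of a factor $e^{5/8}$ in $G$.
\citet{freund2026} also weight by a second derivative, that of a NormalHedge potential.

We ask how far these results can be improved by another algorithm or another choice of $q_t$.
As a benchmark, a routine retuning of the Squint variant brings $G$ close to $1$.

\begin{lemma}\label{lem:retune}
Let $T\ge2$, $\gamma\in(0,1/5]$ and $M=1+\lceil\gamma^{-1}\ln T\rceil$.
Some learner has an $\bigl(e^{5\gamma/2},\sqrt{\ln M},2\gamma^{-1}\ln(NM)\bigr)$-bound.
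\end{lemma}
\begin{proof}
Put $c=e^{3\gamma}/2\le1$, $\eta_k=\gamma e^{-\gamma k}$ for $0\le k<M$, and $w_{t,i,k}=\exp(\eta_kR_{t,i}-c\eta_k^2V_t)$.
Announce $p_{t,i}\propto\sum_k\eta_kw_{t-1,i,k}$ and $q_{t,i}\propto\sum_k\eta_k^2w_{t-1,i,k}$.
Round $t$ multiplies $w_{t-1,i,k}$ by $e^y$, where $y=\eta_kr_{t,i}-c\eta_k^2v_t\le\gamma$. We have
\[
e^y\le1+y+\tfrac12e^\gamma y^2,\qquad
y^2\le\eta_k^2(|r_{t,i}|+\gamma v_t)^2\le\eta_k^2(1+\gamma)(r_{t,i}^2+\gamma v_t).
\]
Using $\inner{p_t,r_t}=0$ and the definition of $v_t$, the total weight increases by at most
\[
v_t\left(\tfrac12e^\gamma(1+\gamma)^2-c\right)\sum_{i,k}\eta_k^2w_{t-1,i,k}\le0 .
\]
It thus stays at most $NM$, so $\Reg_\epsilon\le c\eta_kV_T+L/\eta_k$ for all $k$, where $L=\ln(M/\epsilon)\ge1$.
The minimizing rate $\sqrt{L/(cV_T)}$ is at least $T^{-1/2}\ge\eta_{M-1}$.
If it exceeds $\gamma$, then $k=0$ gives $\Reg_\epsilon\le2L/\gamma$.
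Otherwise some $\eta_k$ is within a factor $e^\gamma$ of it, which gives $\Reg_\epsilon\le2e^\gamma\sqrt{cV_TL}=e^{5\gamma/2}\sqrt{2V_TL}$.
\end{proof}

\section{A Lower Bound for Arbitrary Weights}

In all lower bounds below, $N$ exceeds a sufficiently large absolute constant, $T\ge(\ln N)^{16}$, and
\[
\beta=\min\{N,T\}^{-1/16}\le1/\ln N .
\]
The construction rests on one observation.
Because all experts share the same $V$, the weights $\Phi_R$ can be read as a posterior probability that an expert has a hidden edge $\eta$, and the weights $\Phi_{RR}$ as its expected edge.
An adversary can make the learner play this posterior, and then place its noise where the expected edge is large compared to $q_t$.

Call a distribution $\mu$ over pairs $(S,z)$, with $\emptyset\ne S\subseteq[N]$ and $z\ge0$, a \emph{prior} if $\E_\mu z>0$ and, almost surely,
\[
K:=z^2+\ln(N/|S|)\le\tfrac14\ln N .
\]
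Write $\eta=z\sqrt{2/T}$, which is less than $1/2$.
Let $\xi_{t,i}\in\{-1,1\}$ be independent fair signs, put $\Lambda_{t,i}(\eta)=\prod_{s<t}(1+\eta\xi_{s,i})$, and define $p_t^*,q_t^*\in\Delta_N$ by
\begin{equation}\label{eq:star}
p^*_{t,i}\propto\E_\mu\!\left[\frac{\one\{i\in S\}}{|S|}\,\Lambda_{t,i}(\eta)\right],\qquad
q^*_{t,i}\propto\E_\mu\!\left[\frac{\one\{i\in S\}}{|S|}\,\eta\,\Lambda_{t,i}(\eta)\right].
\end{equation}

The main example is the \emph{Squint prior}, in which $S=[N]$ and $z$ is uniform on $[0,\frac12\sqrt{\ln N}]$.
Let $\theta=\sqrt{2\ln(N)/T}$, so that $\eta/\theta$ is uniform on $[0,1/2]$.
We have $\ln\Lambda_{t,i}(\eta)=\eta\sum_{s<t}\xi_{s,i}-\eta^2(t-1)/2+O(T\theta^3)$, and $T\theta^3\to0$ as $N\to\infty$.
Hence, up to factors $1+o(1)$ that are uniform in $t$, $i$ and the signs, $p_t^*$ and $q_t^*$ equal
\begin{equation}\label{eq:phi}
p^\Phi_{t,i}\propto\Phi_R(\bar R_{t,i},\bar V_t)
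\qquad\text{and}\qquad
q^\Phi_{t,i}\propto\Phi_{RR}(\bar R_{t,i},\bar V_t),
\end{equation}
where $\bar R_{t,i}=\theta\sum_{s<t}\xi_{s,i}$ and $\bar V_t=\theta^2(t-1)/2$.
These are the two distributions of the Squint variant, evaluated at a common state.

\paragraph{The Adversary}
Fix a prior. Given $p_t$ and $q_t$, let $d_t=\frac12\|p_t-p_t^*\|_1$ and $\hat q_t=(1-\beta)q_t+\beta q_t^*$.
With the convention $0/0=0$, set
\[
\Gamma_t=\sqrt{1+\chi^2(q_t^*\,\|\,\hat q_t)}=\Biggl(\sum_{i=1}^N\frac{(q^*_{t,i})^2}{\hat q_{t,i}}\Biggr)^{1/2}\in[1,\beta^{-1/2}].
\]
The adversary plays
\begin{equation}\label{eq:adv}
\ell_{t,i}=\frac12+m_{t,i}-\sigma_{t,i}\xi_{t,i},\qquad
m_{t,i}=\frac{d_t}{4}\sgn(p_{t,i}-p^*_{t,i}),\qquad
\sigma_{t,i}=\frac{\beta q^*_{t,i}}{4\Gamma_t\hat q_{t,i}} .
\end{equation}
The losses lie in $[0,1]$ because $|m_{t,i}|\le1/4$ and $0\le\sigma_{t,i}\le1/4$. Direct substitution gives
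\begin{equation}\label{eq:ids}
\inner{p_t-p_t^*,m_t}=\frac{d_t^2}{2},\qquad
\inner{q_t^*,\sigma_t}=\frac{\beta\Gamma_t}{4},\qquad
(1-\beta)\sum_iq_{t,i}\sigma_{t,i}^2\le\sum_i\hat q_{t,i}\sigma_{t,i}^2=\frac{\beta^2}{16}.
\end{equation}

\paragraph{Analysis}
We write $\Prob$ and $\E$ for the law with fair signs, and compare it with a planted law $\Pt$.
Under $\Pt$, draw $(S,z)\sim\mu$ and then $I$ uniformly from $S$.
Given these, the signs are independent, each $\xi_{t,I}$ has mean $\eta$, and all other signs are fair.
The losses are the same functions \eqref{eq:adv} of the signs under both laws.

Let $\F_t$ be generated by the signs of the rounds before $t$, so that $p_t,q_t,m_t,\sigma_t$ and $\Gamma_t$ are $\F_t$-measurable.
Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Pt(I=i\mid\F_t)=p^*_{t,i},\qquad
\Et[\eta\one\{I=i\}\mid\F_t]=\Et[\eta\mid\F_t]\,q^*_{t,i}.
\end{equation}
Sort the experts by decreasing $R_{T,i}$, breaking ties by index, and let $\epsilon_IN$ be the position of $I$.
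Then $R_{T,I}=\Reg_{\epsilon_I}$.
The first lemma says that the planted expert stays hidden.

\begin{lemma}\label{lem:hidden}
For every learner and every prior:
\begin{enumerate}
\item[(a)] $\bigl|\Et[X\mid S,z]-\E X\bigr|\le\beta^4$ for every $t\le T$ and every $\F_t$-measurable $X\in[0,1]$;
\item[(b)] $\Et\|p_t^*\|_\infty\le\beta^4$ for every $t\le T$;
\item[(c)] $\Et\sqrt{\ln(1/\epsilon_I)}\le\E_\mu\sqrt K+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $(S,z)$. Under $\Prob$, the variables $\Lambda_{t,i}(\eta)$ are independent over $i$, with mean $1$ and second moment $(1+\eta^2)^{t-1}\le e^{2z^2}$.
On $\F_t$, the density of $\Pt(\cdot\mid S,z)$ with respect to $\Prob$ is $|S|^{-1}\sum_{i\in S}\Lambda_{t,i}(\eta)$.
Its variance is at most
\[
e^{2z^2}/|S|\le e^{2K}/N\le N^{-1/2}\le\beta^8,
\]
and (a) follows by Cauchy--Schwarz.

The unconditional density on $\F_t$ is the normalizing constant of $p_t^*$ in \eqref{eq:star}.
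Bounding a maximum by a Euclidean norm, we get (b):
\[
\Et\|p_t^*\|_\infty\le\E_\mu\E\,\frac{\max_{i\in S}\Lambda_{t,i}(\eta)}{|S|}\le\E_\mu\sqrt{e^{2z^2}/|S|}\le\beta^4 .
\]

For (c), take the reference law in which the signs are fair and $I$ is independent and uniform on $[N]$.
Under it $\epsilon_I$ is uniform on $\{1/N,\dots,1\}$, so for $\alpha\in(0,1)$ the mean of $\epsilon_I^{-\alpha}$ is at most $1/(1-\alpha)\le e^{\alpha/(1-\alpha)}$.
Given $(S,z)$, the relative entropy of the planted law of $(I,\xi)$ with respect to the reference law is
\[
\ln\frac{N}{|S|}+T\sum_{k\ge1}\frac{\eta^{2k}}{2k(2k-1)}\le K+T\eta^4\le K+1 .
\]
The Donsker--Varadhan inequality now yields
\[
\Et[\ln(1/\epsilon_I)\mid S,z]\le\frac{K+1}{\alpha}+\frac1{1-\alpha}.
\]
At $\alpha=\sqrt{K+1}/(1+\sqrt{K+1})$ the right side is $(1+\sqrt{K+1})^2\le(\sqrt K+2)^2$.
Apply Jensen's inequality and average over $\mu$.
\end{proof}

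Next, the regret to the planted expert grows with $\Gamma_t$, while the leading term of the variance does not.
Let $\tau$ be an independent uniform element of $[T]$, and let $D=\Et\sum_td_t^2$.

\begin{lemma}\label{lem:account}
For every learner and every prior:
\begin{enumerate}
\item[(a)] $\Et R_{T,I}\ge\frac D2+\frac\beta4\sqrt{2T}\bigl(\E_\mu z\cdot\E\Gamma_\tau-\beta^3\sqrt{\ln N}\bigr)$;
\item[(b)] $\sqrt{V_T}\le\frac\beta4\sqrt T+Y$ for some $Y\ge0$ with $\Et Y\le\sqrt D+\frac{\beta^2}{2}\sqrt T$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $Z_t=\sum_kp_{t,k}\sigma_{t,k}\xi_{t,k}$, we have
\begin{equation}\label{eq:split}
r_{t,i}=\bigl(\inner{p_t,m_t}-m_{t,i}\bigr)+\sigma_{t,i}\xi_{t,i}-Z_t .
\end{equation}
Every prior has $\eta\le\theta/2$. By \eqref{eq:ids} and \eqref{eq:bayes}, the three terms at $i=I$ satisfy
\begin{align*}
\Et[\inner{p_t,m_t}-m_{t,I}]&=\tfrac12\Et d_t^2,\\
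\Et[\sigma_{t,I}\xi_{t,I}]&=\tfrac\beta4\Et[\eta\Gamma_t]\ge\tfrac\beta4\,\E_\mu\eta\cdot(\E\Gamma_t-\beta^{7/2}),
\tag{Lemma~\ref{lem:hidden}(a), $X=\sqrt\beta\,\Gamma_t$}\\
\Et Z_t&=\Et[\eta\,p_{t,I}\sigma_{t,I}]\le\tfrac\theta8\Et\inner{p_t,p_t^*}\le\tfrac\theta8\beta^4 .
\tag{Lemma~\ref{lem:hidden}(b)}
\end{align*}
Summing over $t$, with $T\eta=z\sqrt{2T}$ and $T\theta=\sqrt{2T\ln N}$, proves (a).

For (b), let $Z_t^*=\sum_kp^*_{t,k}\sigma_{t,k}\xi_{t,k}$.
Both $|Z_t-Z_t^*|$ and $|\inner{p_t,m_t}-m_{t,i}|$ are at most $d_t/2$.
Apply the triangle inequality for the seminorm $(\sum_{t,i}q_{t,i}x_{t,i}^2)^{1/2}$ to \eqref{eq:split}.
By \eqref{eq:ids} and $(1-\beta)^{-1/2}\le1+\beta$,
\[
\sqrt{V_T}\le\frac\beta4\sqrt T+Y,\qquad
Y=\frac{\beta^2}{4}\sqrt T+\Bigl(\sum_td_t^2\Bigr)^{1/2}+\Bigl(\sum_t(Z_t^*)^2\Bigr)^{1/2}.
\]
Only one expert has biased signs, so $\Et[\xi_{t,k}\xi_{t,l}\mid\F_t]=0$ for $k\ne l$.
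Therefore $\Et(Z_t^*)^2\le\Et\|p_t^*\|_\infty/16\le\beta^4/16$, and Jensen's inequality gives the bound on $\Et Y$.
\end{proof}

Inserting the two lemmas into \eqref{eq:bound} gives the main result.

\begin{theorem}\label{thm:main}
Suppose that a learner has a $(G,\lambda,B)$-bound with $\frac12\le G\le T^{1/8}$, $\lambda\le\sqrt{\ln N}$ and $B\le T^{1/4}$.
For every prior $\mu$, against the adversary \eqref{eq:adv} with fair signs,
\begin{equation}\label{eq:pforced}
\Prob\bigl(\|p_\tau-p_\tau^*\|_1>T^{-1/8}\bigr)\le2\beta^2
\end{equation}
and
\begin{equation}\label{eq:qforced}
\E\sqrt{1+\chi^2(q_\tau^*\,\|\,\hat q_\tau)}\le G\cdot\frac{\E_\mu\sqrt K+\lambda+3}{\E_\mu z}.
\end{equation}
For the Squint prior, the right side of \eqref{eq:qforced} equals $G\bigl(1+4(\lambda+3)/\sqrt{\ln N}\bigr)$.
\end{theorem}
\begin{proof}
By \eqref{eq:bound} at $\epsilon=\epsilon_I$ and Lemma~\ref{lem:account}(b),
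\[
R_{T,I}\le G\frac\beta4\sqrt{2T}\left(\sqrt{\ln(1/\epsilon_I)}+\lambda\right)+G\sqrt{8\ln N}\,Y+B .
\]
Take expectations under $\Pt$, using Lemma~\ref{lem:hidden}(c), Lemma~\ref{lem:account}, and $G\sqrt{8D\ln N}\le D/4+8G^2\ln N$.
After division by $\frac\beta4\sqrt{2T}$, this reads
\[
\E_\mu z\cdot\E\Gamma_\tau+\frac{D}{\beta\sqrt{2T}}
\le G\bigl(\E_\mu\sqrt K+\lambda+2\bigr)+(\beta^3+4G\beta)\sqrt{\ln N}+\frac{4B+32G^2\ln N}{\beta\sqrt{2T}} .
\]
The last term is at most $(4+32\ln N)\beta^3$, because $B,G^2\le T^{1/4}$ and $T^{-1/4}\le\beta^4$.
Since $\beta\le1/\ln N$ and $G\ge1/2$, the last two terms sum to at most $G$ for large $N$.
This proves \eqref{eq:qforced}.

The same inequality gives $D\le\beta\sqrt{2T}\,G(2\sqrt{\ln N}+3)\le G\sqrt T/4$.
Hence $\Et\|p_\tau-p_\tau^*\|_1^2=4D/T\le T^{-3/8}$.
By Markov's inequality, the event in \eqref{eq:pforced} has probability at most $T^{-1/8}\le\beta^2$ under $\Pt$.
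Passing to $\Prob$ adds at most $\beta^4$ by Lemma~\ref{lem:hidden}(a).
Finally, the Squint prior has $\E_\mu\sqrt K=\E_\mu z=\frac14\sqrt{\ln N}$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Consider a sequence of learners with $(G,\lambda,B)$-bounds, where $N\to\infty$, $G\to G_0<\infty$, $\lambda=o(\sqrt{\ln N})$ and $B\le T^{1/4}$.
Then $G_0\ge1$. Against the adversary with the Squint prior, the distributions \eqref{eq:phi} satisfy
\[
\E\|p_\tau-p^\Phi_\tau\|_1\to0,\qquad
\limsup\E\|q_\tau-q^\Phi_\tau\|_1\le\sqrt{G_0^2-1}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}, applied with $\max\{G,1/2\}$, gives $1\le\E\Gamma_\tau\le\max\{G_0,1/2\}+o(1)$, so $G_0\ge1$.
The claim about $p_\tau$ follows from \eqref{eq:pforced} and \eqref{eq:phi}.
By Cauchy--Schwarz, $\|q_t^*-\hat q_t\|_1\le\sqrt{\Gamma_t^2-1}$, which is concave and increasing in $\Gamma_t\ge1$.
Also $\|q_t-\hat q_t\|_1\le2\beta$.
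Jensen's inequality and \eqref{eq:phi} give the claim about $q_\tau$.
\end{proof}

Lemma~\ref{lem:retune} with $\gamma=1/\ln N$ attains $G_0=1$, for instance whenever $(\ln N)^{16}\le T\le N^{O(1)}$.
So the leading constant of the Squint variant can be lowered from $\sqrt2$ to $1$.
But every learner that achieves this can be made to play the distribution $\Phi_R$, and in almost all rounds it must then weight its variance by the matching $\Phi_{RR}$.

\citet{freund2026} derive the curvature weights for algorithms that hold a separable potential constant, by an informal argument in continuous time.
Their lower bound for general learners corresponds to $G\ge1/2$ and places no constraint on $q_t$.
Theorem~\ref{thm:main} constrains $q_t$ for all learners.
Planting a biased expert is a classical device \citep{auer2002}, and the fact that even its presence cannot be detected is central to \citet{marinov2021}.
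The products in \eqref{eq:star} have the form used in the iProd algorithm of \citet{koolen2015}.
What we add is the combination, in \eqref{eq:adv}, of steering the learner to the posterior and scaling the noise by $q_t^*/\hat q_t$.

\section{Tilts of the Played Distribution}

A variance is easier to interpret when $q_t$ can be read off from $p_t$.
Let $\kappa(x)=\max\{1,\ln x\}$, with $\kappa(0)=1$, and let $h:[1,\infty)\to(0,\infty)$ be nondecreasing.
Call a learner \emph{$h$-weighted} if it chooses $p_t$ in any way and announces
\[
q_{t,i}\propto p_{t,i}\,h\bigl(\kappa(Np_{t,i})\bigr).
\]
A constant $h$ gives $q_t=p_t$. We show that the cost of $h$ is governed by
\[
\rho_h(L)=\sup_{x,y\in[1,L]}\frac{h(x)/\sqrt x}{h(y)/\sqrt y}.
\]

\paragraph{Analysis}
We first show that $h(\kappa)=\sqrt\kappa$ costs only a constant.
The algorithm is follow-the-regularized-leader with a root-logarithmic regularizer, an idea due to \citet{negrea2021}.
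Here its scale is driven by $V_t$.

\begin{lemma}\label{lem:ftrl}
Let $h(\kappa)=\sqrt\kappa$. For all $N\ge3$ and $T\ge1$, some $h$-weighted learner has an $(11,1,60\ln N)$-bound.
\end{lemma}
\begin{proof}
The function $\psi(x)=x\sqrt{\kappa(x)}$ is $H$-Lipschitz on $[0,N]$, where $H=\frac32\sqrt{\ln N}$.
Define $f$ by $f''=1/\psi$ and $f(e)=f'(e)=0$.
Thus $f(x)=x\ln x-2x+e$ on $[0,e]$, and $f'(x)=2\sqrt{\ln x}-2$ for $x\ge e$.
Since $\psi'\le f'+\frac32$ on $(e,\infty)$, we have for all $x\ge0$
\[
\psi(x)-\tfrac32x\le f(x)\le e+2x\bigl(\sqrt{\kappa(x)}-1\bigr).
\]
Let $\Omega(p)=\frac32+\frac1N\sum_if(Np_i)$.
Then $\Omega(p)\ge\frac1N\sum_i\psi(Np_i)$ for all $p$, and $\Omega(p)\le5\sqrt{\kappa(1/\epsilon)}$ when $p$ is uniform on $\epsilon N$ experts.

Set $b_0=8H$ and $b_t=b_{t-1}+4v_t/b_{t-1}$.
Let $p_{t+1}$ maximize $\inner{p,R_t}-b_t\Omega(p)$ over $\Delta_N$, and let $\Psi_t$ be the maximum.
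The maximizer has positive coordinates because $f'(0+)=-\infty$.

Fix $t$, and write $b=b_{t-1}$, $\delta=4v_t/b$, $x_i=Np_{t,i}$, $y_i=Np_{t+1,i}$ and $s_i=|y_i-x_i|$.
Note that $\delta H\le1/2$, so $g_i:=|r_{t,i}|+\delta H\le3/2$.
Let $D_f$ be the Bregman divergence of $f$.
Optimality of $p_t$, the identity $\inner{p_t,r_t}=0$, and the lower bound on $\Omega$ give
\begin{align*}
N(\Psi_t-\Psi_{t-1})
&\le\sum_i\Bigl[(y_i-x_i)r_{t,i}-bD_f(y_i,x_i)-\delta\psi(y_i)\Bigr]\\
&\le\sum_i\Bigl[s_ig_i-\frac{bs_i^2}{2(\psi(x_i)+Hs_i)}-\delta\psi(x_i)\Bigr].
\tag{$\psi$ is $H$-Lipschitz}
\end{align*}
If $Hs_i\ge\psi(x_i)$, the first two terms in the bracket sum to at most $s_i(g_i-b/(4H))\le0$.
Otherwise they sum to at most $s_ig_i-bs_i^2/(4\psi(x_i))\le g_i^2\psi(x_i)/b$.
Moreover $g_i^2/b\le2r_{t,i}^2/b+2\delta^2H^2/b\le2r_{t,i}^2/b+\delta/2$.
Since $q_{t,i}\propto\psi(x_i)$, we conclude that
\[
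N(\Psi_t-\Psi_{t-1})\le\sum_i\psi(x_i)\left(\frac{2r_{t,i}^2}{b}-\frac\delta2\right)=0 .
\]
Hence $\Psi_T\le\Psi_0\le0$, and the uniform distribution on the best $\epsilon N$ experts shows $\Reg_\epsilon\le5b_T\sqrt{\kappa(1/\epsilon)}$.
Finally $b_t^2\le b_{t-1}^2+9v_t$, so $b_T\le12\sqrt{\ln N}+3\sqrt{V_T}$.
The claim follows because $15\le11\sqrt2$.
\end{proof}

For the converse, we apply Theorem~\ref{thm:main} to a prior with a set of decoys.
The decoys have no edge, but the tilt moves $q_t$ toward them.

\begin{theorem}\label{thm:tilt}
Let $h$ be nondecreasing.
\begin{enumerate}
\item[(a)] For all $N\ge3$ and $T\ge1$, some $h$-weighted learner has an $\bigl(11\sqrt{\rho_h(\ln N)},1,60\ln N\bigr)$-bound.
\item[(b)] For $N$ above an absolute constant and $T\ge(\ln N)^{16}$, every $h$-weighted learner that has a $(G,\lambda,B)$-bound with $B\le T^{1/4}$ satisfies
\[
G(1+\lambda)\ge\frac1{500}\min\left\{\sqrt{\rho_h\bigl(\tfrac1{12}\ln N\bigr)},\ N^{1/32},\ T^{1/32}\right\}.
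\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), play the $p_t$ of Lemma~\ref{lem:ftrl}.
The variance weights of that lemma are coordinatewise at most $\rho_h(\ln N)$ times those given by $h$, so the same holds for $V_T$.

For (b), a $(G,\lambda,B)$-bound implies a $(G(1+\lambda),1,B)$-bound.
It therefore suffices to take $\lambda=1$ and bound $G$ from below by the right side.
We may assume $G\le T^{1/8}$.
Also $G\ge1/2$, since Theorem~\ref{thm:main} with the Squint prior rules out a $(\frac12,1,B)$-bound for large $N$.

\emph{The prior.}
Fix $x,y\in[1,\frac1{12}\ln N]$ and a set $C$ of $\lceil Ne^{-3x}\rceil$ experts. Put
\[
\rho=\frac{h(x)/\sqrt x}{h(y)/\sqrt y},\qquad
u=\frac{\sqrt y}{\sqrt x+\sqrt y},\qquad
\nu=u\sqrt x=(1-u)\sqrt y\ge\frac12 .
\]
Both $u$ and $1-u$ are at least $1/\sqrt{\ln N}$, and $u\ge1/(1+\sqrt x)\ge e^{-x}$.
Let $\mu$ choose $(C,0)$ with probability $u$, and $([N],\sqrt{y/8})$ otherwise.
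This is a prior, with $\E_\mu z=\nu/\sqrt8$ and $\E_\mu\sqrt K\le\nu/\sqrt8+\sqrt3\,\nu$.
Since $\lambda+3\le8\nu$, inequality \eqref{eq:qforced} gives
\begin{equation}\label{eq:29}
\E\Gamma_\tau\le29G .
\end{equation}

\emph{A typical round.}
We drop the index $\tau$, write $\Lambda_i$ for the product at $z=\sqrt{y/8}$, and let $\bar\Lambda=\frac1N\sum_i\Lambda_i$. Then
\[
q_i^*=\frac{\Lambda_i}{N\bar\Lambda},\qquad
p_i^*=\frac{(1-u)\Lambda_i/N+u\one\{i\in C\}/|C|}{(1-u)\bar\Lambda+u}.
\]
Let $A=\{i\notin C:\Lambda_i\le e^{y/2}\}$.
In each fixed round $\E\Lambda_i^2\le e^{y/4}$, so $\E[\Lambda_i\one\{\Lambda_i>e^{y/2}\}]\le e^{-1/4}$.
Thus $\frac1N\sum_{i\in A}\Lambda_i$ has mean at least $(1-e^{-1/4})(1-e^{-3}-1/N)\ge0.21$.
In each fixed round, this average and $\bar\Lambda$ both have variance at most $e^{y/4}/N\le N^{-1/2}$.
By Chebyshev's inequality and \eqref{eq:pforced}, with probability at least $0.9$,
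\begin{equation}\label{eq:good}
0.9\le\bar\Lambda\le1.1,\qquad
\frac1N\sum_{i\in A}\Lambda_i\ge0.2,\qquad
\|p-p^*\|_1\le(\ln N)^{-2}.
\end{equation}

\emph{The weights in such a round.}
Assume \eqref{eq:good}, and let
\[
A'=\{i\in A:Np_i\le e^y\},\qquad C'=\{i\in C:Np_i\ge e^x\}.
\]
On $A$ we have $Np_i^*\le e^{y/2}/0.9\le e^y/1.4$.
On $C$ we have $Np_i^*\ge e^{2x}/2.2\ge1.2e^x$, because $|C|\le2Ne^{-3x}$.
So every $i$ in $A\setminus A'$ or $C\setminus C'$ has $p_i^*\le6|p_i-p_i^*|$, and these experts have total $p^*$-mass at most $6(\ln N)^{-2}$.
Together with $q_i^*\le2p_i^*/(1-u)$, this gives for large $N$
\begin{align*}
q^*(A')&\ge\tfrac{0.2}{1.1}-12(\ln N)^{-3/2}\ge\tfrac16,\\
p(C')&\ge\tfrac{u}{1.1}-7(\ln N)^{-2}\ge\tfrac u2,\\
p(A')&\le\tfrac{1.1}{0.9}(1-u)+(\ln N)^{-2}\le2(1-u).
\end{align*}
As $h$ is nondecreasing,
\[
q(A')\le\frac{p(A')h(y)}{p(C')h(x)}\le\frac{4(1-u)h(y)}{u\,h(x)}=\frac4\rho .
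\]
By Cauchy--Schwarz,
\[
\Gamma\ge\frac{q^*(A')}{\sqrt{\hat q(A')}}\ge\frac{1}{6\sqrt{4/\rho+\beta}}\ge\frac1{14}\min\{\sqrt\rho,\beta^{-1/2}\}.
\]
This holds with probability at least $0.9$, so \eqref{eq:29} gives $G\ge\min\{\sqrt\rho,\beta^{-1/2}\}/500$.
Take the supremum over $x$ and $y$.
\end{proof}

Consequently, for a fixed nondecreasing $h$, there are $h$-weighted learners with an $(O(1),1,O(\ln N))$-bound for all $N$ and $T$ \emph{if and only if} $h(\kappa)=\Theta(\sqrt\kappa)$.
For $h(\kappa)=\kappa^a$ with fixed $a\ge0$, we have $\rho_h(L)=L^{|a-1/2|}$.
Once $T$ exceeds a suitable power of $\ln N$, the best constant with $\lambda=1$ and $60\ln N\le B\le T^{1/4}$ is therefore
\[
G=\Theta\bigl((\ln N)^{|2a-1|/4}\bigr),
\]
with implied constants that depend only on $a$.
Tilting too much thus costs as much as tilting too little.
Because $T$ can be polylogarithmic in $N$, allowing a term $\ln\ln T$ or even $\ln T$ next to $\ln(1/\epsilon)$ weakens the lower bound by at most a factor $O(\sqrt{\ln\ln N})$.

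The case $a=0$ is the one ruled out by \citet{marinov2021}, whose trade-off for model selection already suggests the exponent $1/4$.
\citet{freund2026} point out that this construction does not cover $V_T>\ln N$, and they mention a separate unpublished construction by Luo, also for $q_t=p_t$.
Theorem~\ref{thm:tilt} covers every nondecreasing tilt.
Since $T$ can also be taken arbitrarily large, no additive term that depends on $N$ alone escapes it.

We close with two comments on scope.
Both lower bounds remain true if $v_t$ is replaced by the variance of $\ell_t$ under $q_t$, since that variance is at most $v_t$.
On the other hand, Theorem~\ref{thm:main} determines the relation between $p_t$ and $q_t$ only along the sequences \eqref{eq:adv}.
It leaves room for other weights elsewhere, for example on experts that have fallen far behind.

\end{document}
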